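# Consistency of Parametric Interval Probabilistic Timed Automata over Integer Parameters: Exact Synthesis with One Parametric Clock, Undecidability with Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parametric interval probabilistic timed automaton is consistent for a parameter valuation if it has an implementation. An implementation may adapt its probabilities to the edges taken so far, but not to the clock values. We determine how many clocks may be compared with parameters before the consistency problems become undecidable. We work with integer parameters, dense time, and the zone-graph semantics of André, Delahaye and Fournier.

With one parametric clock, and any number of other clocks and parameters, the set of consistent valuations is effectively semilinear. With two parametric clocks, one further clock, one parameter and non-strict guards, emptiness and universality of this set are undecidable. Reachability is decidable for parametric timed automata with the same resources. The positive result uses a theorem of independent interest: the iterates of an integer min-max function are Presburger-definable, uniformly in the initial vector and the number of steps.

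## 1 Introduction

**Motivation.** Parametric interval probabilistic timed automata (PIPTAs) were introduced in [ADF20]. Their guards contain unknown constants, and their edges carry intervals of probabilities. The intervals of an edge may admit no distribution. An implementation must then avoid this edge, by giving probability 0 to some earlier outcomes or by relying on the guards.

The existence of a consistent valuation is undecidable in general. The synthesis procedure of [ADF20] needs a finite parametric zone graph, and that paper asks for subclasses with exact synthesis.

For parametric timed automata (PTAs), the classical restriction is on the number of *parametric clocks*, those compared with a parameter. With integer parameters, the following is known about reachability.

- With one parametric clock it is decidable, in discrete time [AHV93] and in dense time [BBLS15].
- With two parametric clocks and one parameter it is decidable in discrete time [BO17], and EXPSPACE-complete [GH21].
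- It is undecidable with three parametric clocks and one parameter [BBLS15]. A recent preprint shows undecidability in discrete time with two clocks and two parameters [X26].

Without integrality, one parametric clock already gives undecidability [Mil00].

These decision procedures follow a single run, which is not enough for consistency. To show that no choice of probabilities works, one needs a tree of runs, and two branches may use different delays on their common prefix.

**Contribution.** We locate the decidability frontier for consistency over integer parameters.

First, we show that two parametric clocks and one parameter give undecidability (Theorem 1). The decidability result of [BO17] therefore does not extend to PIPTAs.

Second, we show that with one parametric clock the consistent valuations form an effectively semilinear set (Theorem 3). There is no restriction on cycles, strict guards, Zeno behavior, or the number of parameters and other clocks. This gives a syntactic class with exact synthesis. It also extends the decidability results of [AHV93, BBLS15], which correspond to the case where an implementation has nothing to choose.

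The proof needs the values of a finite-horizon game on a weighted graph to be Presburger-definable in both the horizon and the terminal rewards (Theorem 2). The closest results we know are the ultimate periodicity of each single orbit, which follows from [Koh80, LS05], and the semilinearity of winning sets in one-counter energy games [AAH+14]. Neither treats the terminal rewards as variables.

**Example 1.** Take clocks $x,z$ and a self-loop with guard $1\le z\le2$ that resets $z$. A second edge, with guard $z=0$, has two outcomes with interval $[0,1]$ each. The first outcome is followed by an unimplementable edge with guard $z=0\wedge x\le\gamma_1$. The second is followed by one with guard $z=0\wedge x\ge\gamma_2$.

After $k$ loops, an implementation knows only that $k\le x\le2k$. Both outcomes are unsafe when $k\le\gamma_1$ and $2k\ge\gamma_2$. So the consistent valuations are those with $\gamma_2>2\gamma_1$. If implementations could read $x$, the condition would be $\gamma_2>\gamma_1$. The parametric zone graph of this example is infinite.

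**Outline.** Section 2 recalls the model and expresses consistency as a game. Section 3 treats two parametric clocks, Section 4 min-max functions, and Section 5 one parametric clock. Section 6 concludes.

## 2 Preliminaries

### 2.1 Clocks, parameters and constraints

Clocks are real-valued. A *valuation* $v$ maps a finite set $\Gamma$ of parameters to $\mathbb N$. A *guard* is a conjunction of comparisons ($<,\le,\ge,>$) of a clock with an integer or a parameter. We use regions [AD94] and zones [BY03] as usual.

A *bound* is $k$, $k^-$ or $\infty$, where $k\in\mathbb Z$ is called its *integer part*. The constraint $t\le k^-$ means $t<k$. Bounds are ordered by $k^-<k<(k+1)^-$. A finite sum of bounds is strict if some summand is.

A system of constraints $t_j-t_i\le c$ is viewed as a graph with arcs $i\to j$ of weight $c$. It is satisfiable iff no cycle has weight $<0$, where $0^-<0$ [BY03].

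Semilinear sets are, effectively, the sets definable in Presburger arithmetic [GS66].

### 2.2 PIPTAs and consistency

A PIPTA has finitely many locations, one of them initial, and finitely many edges. It has no invariants. An edge has a source, a guard, and an interval with rational endpoints for each *outcome*. An outcome is a set of clocks to reset together with a target location. Action labels play no role here.

A *feasible support* of an edge is the support of a distribution that respects its intervals. An edge without one is *inconsistent*.

**Definition 1.** A valuation $v$ is *consistent* if the zone graph under $v$ has a set of states with the following properties. It contains the initial state. For each of its states and each edge enabled there, it contains all successors along some feasible support.

This is the characterization of [ADF20, Lemma 1 and Proposition 2], used by the algorithms of that paper. Edges that cannot fire impose no obligation. (A literal reading of Definition 5 there would constrain them too. We do not use that reading.)

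> **Consistency-synthesis problem.**
> Input: a PIPTA.
> Problem: compute its set of consistent valuations.

*Consistency-emptiness* and *consistency-universality* ask whether this set is empty, and whether it is $\mathbb N^\Gamma$.

### 2.3 A game for consistency

Redirect every inconsistent edge, with its guard and without resets, to a new sink location $\mathsf{bad}$. A *word* is a path of locations whose letters are pairs (edge, outcome). It is *feasible* if some choice of delays satisfies all its guards.

In each round, Refuter (he) picks an edge, Implementer (she) picks a feasible support, and Refuter picks an outcome in it. Refuter wins if the play reaches $\mathsf{bad}$ along a feasible word.

**Lemma 1.** *A valuation is inconsistent iff Refuter wins. In that case he has a winning strategy that is a finite tree, called a refutation.*

*Proof.* The feasible words are the paths of the zone graph. Definition 1 asks for a set in which Implementer can keep every feasible play while avoiding $\mathsf{bad}$. Reachability games are determined. Finiteness follows from König's lemma. ∎

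An *Implementer choice* is an edge whose outcomes all have interval $[0,1]$. We may assume that she picks a single outcome there.

## 3 Emptiness and universality with two parametric clocks

We use parametric clocks $x,y$, a clock $z$, and a parameter $\gamma$ with value $N$.

Refuter can show that a zone is large, but never that it is small, so he cannot certify an arithmetic step directly. We therefore store a number $n$ as the interval $[n,2n]$. Every error will decrease the ratio of the endpoints for good, and a single final test will detect it.

### 3.1 Computing with intervals

A word *stores* $[a,b]\subseteq[0,N]$ if the clock valuations possible just after it are
$$x=z=0,\qquad y=N-d,\qquad a\le d\le b.$$

A *$(c,c')$-tick* is an edge with guard $c\le z\le c'$ that resets $z$. A *check* of $g$ is an Implementer choice with guard $z=0$. She either lets the play go on, or moves to a location whose only edge has guard $z=0\wedge g$ and leads to $\mathsf{bad}$. So Refuter needs $g$ to be satisfiable, and the check does not change the zone.

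The gadget $\mathsf{Up}(c,c')$ has three stages, in which Refuter chooses $j,k\ge0$.

1. Take $j$ $(1,1)$-ticks and check $y\ge\gamma$.
2. Take $k$ $(c,c')$-ticks and check $y\le\gamma$.
3. Reset $y$ under the guard $z=0$. Then reset $x,z$ under the guard $x=\gamma$.

Starting from $[a,b]$, the two checks and the resulting interval are
$$j\ge a,\qquad j+ck\le b,\qquad [a',b']=[\,j+ck,\ \min(j+c'k,N)\,].\tag{1}$$

An edge with guard $y=\gamma$ that resets $y,z$ exchanges the roles of $x$ and $y$, and turns $[a,b]$ into $[N-b,N-a]$. Let $\mathsf{Down}(c,c')$ be $\mathsf{Up}(c,c')$ placed between two such exchanges. With $i=N-j$ we get
$$i\le b,\qquad i-ck\ge a,\qquad [a',b']=[\,\max(i-c'k,0),\ i-ck\,].\tag{2}$$

We use six gadgets. The *exact move* takes $j=a$ (or $i=b$) and $k=n$. It is available whenever its result fits in $[0,N]$.

| Gadget | $\lambda$ | $\mu$ | Exact move |
|---|---|---|---|
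| $\mathsf{Up}(1,3)$ | 2 | 2 | $[n,2n]\to[2n,4n]$ |
| $\mathsf{Up}(1,5)$ | 2 | 3 | $[n,2n]\to[2n,6n]$ |
| $\mathsf{Up}(2,5)$ | 3 | 2 | $[n,3n]\to[3n,6n]$ |
| $\mathsf{Down}(2,3)$ | 2 | 2 | $[2n,4n]\to[n,2n]$ |
| $\mathsf{Down}(3,5)$ | 2 | 3 | $[3n,6n]\to[n,3n]$ |
| $\mathsf{Down}(4,5)$ | 3 | 2 | $[2n,6n]\to[n,2n]$ |

**Lemma 2.** *If $b\le\lambda a$ and both checks are satisfiable, then $b'\le\mu a'$. If moreover $b'=\mu a'$, then $b=\lambda a$ and the move is exact.*

*Proof.* Let $\beta=c'/c>1$.

For $\mathsf{Up}$, (1) gives $j\ge a\ge b/\lambda\ge a'/\lambda$. Hence
$$b'\le\beta a'-(\beta-1)j\le\bigl(\beta-(\beta-1)/\lambda\bigr)a'=\mu a'.$$
Equality forces $j=a$ and $a'=b=\lambda a$.

For $\mathsf{Down}$, (2) gives $i\le b\le\lambda a\le\lambda b'$. Hence
$$a'\ge\beta b'-(\beta-1)i\ge\bigl(\beta-(\beta-1)\lambda\bigr)b'=b'/\mu.$$
Equality forces $i=b=\lambda a$ and $b'=a$.

In both equality cases $ck=b-a$, which gives the move of the table with $n=k$. ∎

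### 3.2 Undecidability

**Theorem 1.** *Consistency-emptiness and consistency-universality are undecidable for PIPTAs with two parametric clocks, one other clock, one integer parameter and non-strict guards.*

*Proof.* Take a deterministic two-counter machine started with empty counters. Following [Min67], encode counter values $c_1,c_2$ by $n=2^{c_1}3^{c_2}$.

*Instructions.* On $[n,2n]$, exact moves provide four operations: $\times2$ (row 1), $\times6$ (rows 2 and 3), $\div2$ (row 4) and $\div6$ (rows 5 and 6). An exact division is possible only on a multiple of the divisor. We obtain $\times3$ as $\times6$ followed by $\div2$, and $\div3$ as $\times2$ followed by $\div6$. To test that $n$ is not a multiple of 2, or of 3, we apply $\times2$ while counting $j$ modulo 6 in the locations, and then $\div2$.

All instructions are thus available. From $n$, they can be executed exactly if $12n\le N$. The operations $\div2$ and $\div3$ need only $4n\le N$.

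*Start and audit.* The simulation starts by resetting $y$ under $1\le z\le2$, and then $x,z$ under $x=\gamma$. If feasible, this stores $[1,\min(2,N)]$.

It ends with an *audit*. Refuter applies $\div2$ and $\div3$ as often as he likes. Then Implementer chooses between two edges to $\mathsf{bad}$, with guards $y=\gamma\wedge z\le1$ and $y=\gamma\wedge z\ge2$. Both are feasible iff the stored interval has $a\le1$ and $b\ge2$.

In a refutation, follow the play where Implementer always goes on to the end of the audit. All checks on it are satisfiable. By Lemma 2 the last interval has $b\le2a$, so it is $[1,2]$. Applying Lemma 2 backwards shows that all moves were exact. Hence the play follows the run of the machine. Conversely, after an exact simulation ending with $4n\le N$, Refuter wins the audit by dividing down to 1.

*Universality.* Allow the audit only at the halting instruction. Then some $N$ is inconsistent iff the machine halts.

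*Emptiness.* As in the proof for safety in [BBLS15], we reduce from the undecidable problem of whether the run is bounded. Add an initial edge to $\mathsf{bad}$ with guard $x=\gamma\wedge z\le12$, so that every $N\le12$ is inconsistent.

Let Refuter stop the simulation after any instruction. Implementer then chooses between the audit and the following gadget: $k$ $(1,6)$-ticks, a check of $y\le\gamma$, and an edge to $\mathsf{bad}$ with guard $z=0\wedge x\ge\gamma$. Refuter wins this gadget iff some $k\le b$ has $6k\ge N$, that is, iff $6b\ge N$.

Let $N>12$. If Refuter wins, the run reaches some $n$ with $12n\ge N$. Conversely, the first such $n$ is at most three times its predecessor, so $4n<N$, and he wins by stopping there. Hence some $N$ is consistent iff the run is bounded. ∎

With non-strict guards, dense and discrete time give the same feasible words [HMP92]. If Implementer has no choices, consistency-universality in this class is reachability-emptiness, which is decidable [BO17].

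## 4 Iterating min-max functions

A *min-max function* [Gun94] is a map $F:\mathbb Z^n\to\mathbb Z^n$ whose coordinates are built with $\min$ and $\max$ from *atoms* $\xi_j+c$, with $c\in\mathbb Z$. It is monotone, commutes with adding a constant to all coordinates, and is nonexpansive in the sup norm. It extends continuously to the compact space $\overline{\mathbb Z}^n$, where $\overline{\mathbb Z}=\mathbb Z\cup\{\pm\infty\}$.

An orbit is *eventually linear* if, from some time on, each coordinate is an arithmetic progression or an infinite constant.

**Lemma 3.** *Every min-max function $F$ has a power $G$ such that $G^2(\xi)-G(\xi)$ is bounded on $\mathbb Z^n$ and every orbit of $G$ in $\overline{\mathbb Z}^n$ is eventually linear.*

*Proof.* Let $\hat F$ be $F$ with its constants erased. It is determined by its action on $\{0,1\}^n$. Replacing $F$ by a power, we may therefore assume $\hat F^2=\hat F$. Each power of $F$ is then at bounded distance from $\hat F$, which gives the first property.

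Along an orbit, the sets of coordinates equal to $+\infty$ and to $-\infty$ are now fixed after one step. The other coordinates follow a min-max function $f$ of dimension at most $n$.

Kohlberg's theorem [Koh80] applies to any nonexpansive piecewise affine map. It gives real vectors $u,\chi$ with $f(u+t\chi)=u+(t+1)\chi$ for all $t\ge0$. For large $t$, coordinate $i$ is attained by a fixed atom $\xi_j+c$, so $\chi_i=\chi_j$ and $u_i+\chi_i=u_j+c$. Summing along the cycles of $i\mapsto j$ shows that $\chi$ is rational.

By nonexpansiveness, $\eta(t)=f^t(\xi)-t\chi$ is bounded, so it takes finitely many values. On a bounded set, the nonexpansive map $\eta\mapsto f(\eta+t\chi)-(t+1)\chi$ is independent of $t$ for large $t$. Indeed, the atoms with $\chi_j\ne\chi_i$ are then far from the value of coordinate $i$. So $\eta(t)$ is eventually a periodic orbit of this map.

Periods of sup-norm nonexpansive maps on subsets of $\mathbb R^n$ are at most $3^n$ [LS05]. Take $G=F^{(3^n)!}$. ∎

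**Lemma 4.** *Let $H$ be a min-max function whose orbits in $\overline{\mathbb Z}^n$ are eventually linear. There is $K\ge0$ such that every non-increasing orbit $\xi(0),\xi(1),\dots$ in $\mathbb Z^n$ satisfies*
$$\xi_i(\tau+1)=\xi_i(\tau)\ \Longrightarrow\ \xi_i(\tau)\ge\min_j\xi_j(0)-K.$$

*Proof.* Let $C$ bound the absolute values of the constants of $H$. A *trace* is a sequence of indices $i_0,\dots,i_\tau$ such that
$$z_t:=\xi_{i_t}(t)=\xi_{i_t}(t+1)\qquad\text{and}\qquad|z_{t+1}-z_t|\le C.$$

If $\xi'\le\xi$ and an expression has the same value at both points, then one of its atoms has this value at both. To find it, follow an argument attaining each $\max$ at $\xi'$, and each $\min$ at $\xi$. So every coordinate that is stationary at time $\tau$ ends a trace. It suffices to bound $z_0-z_\tau$ over all traces.

Suppose there is no bound. After translating and extracting a subsequence, we have non-increasing orbits $\xi^k$ with traces such that $z_0=0$, the last value of the trace tends to $-\infty$, and $\xi^k(0)$ converges to some $\eta(0)\in\overline{\mathbb Z}^n$. Choose such a sequence for which $\eta(0)$ has the fewest coordinates equal to $+\infty$.

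The orbit $\eta(t)=\lim_k\xi^k(t)$ is non-increasing, and linear from some time $T$ on. From then on, its coordinates fall into three sets:

- $U$, those equal to $+\infty$;
- $S$, the finite constant ones, with values in some interval $[\alpha,\beta]$;
- $D$, those equal or tending to $-\infty$.

Increase $T$ so that $\eta(T)<\alpha-C$ on $D$. For large $k$, the vector $\xi^k(T)$ equals $\eta(T)$ on $S$, is below $\alpha-C$ on $D$, and is above $\beta+C$ on $U$. Also $i_T\in S$, since this coordinate is stationary and $|z_T|\le CT$.

Let $t_k$ be the first time after $T$ at which a coordinate of $U$ is at most $\beta+C$, or $\infty$ if there is none. The coordinates of $D$ stay below $\alpha-C$.

By induction, the coordinates of $S$ stay constant up to time $t_k$. Indeed, before $t_k$ and for $i\in S$, each atom of $H_i$ compares with $\eta_i(T)$ as it does at $\eta(T)$.

The trace moves by at most $C$ per step, so it remains in $S$ before $t_k$. Since its last value tends to $-\infty$, for large $k$ it lasts until $t_k$, and $z_{t_k}\in[\alpha-C,\beta+C]$.

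Restart each orbit at $t_k$, translate by $-z_{t_k}$, and extract a convergent subsequence. All coordinates outside $U$, and at least one in $U$, are now bounded above. This contradicts the choice of $\eta(0)$. ∎

**Theorem 2.** *For every min-max function $F$, the relation $\{(\xi,t,F^t(\xi)):\xi\in\mathbb Z^n,\ t\in\mathbb N\}$ is effectively Presburger-definable.*

*Proof.* It suffices to show that a formula exists. One can then enumerate formulas and check the recursion on $t$ in Presburger arithmetic. We use induction on $n$, the case $n=1$ being a translation. It is enough to treat the power $G$ of Lemma 3.

Let $(I,J)$ be a partition of the coordinates into non-empty sets. Define $G_{I,J}$ by computing the $I$-coordinates of $G$ with the $J$-inputs set to $-\infty$, and the $J$-coordinates with the $I$-inputs set to $+\infty$. If $G_{I,J}$ is finite at some point of $\mathbb Z^n$, it is a product of two min-max functions of smaller dimension.

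The following three kinds of orbit segments are Presburger-definable:

1. single steps;
2. segments along which $G$ agrees with a fixed $G_{I,J}$, by the induction hypothesis;
3. segments starting at a vector whose diameter $\max\xi-\min\xi$ is below a fixed constant. Up to translation these come from finitely many orbits, each eventually linear.

We show that every orbit is a concatenation of a bounded number of such segments.

The *speed* $\max_i(\xi_i(t+1)-\xi_i(t))$ is non-increasing in $t$, because $G$ is monotone and commutes with constants. For $t\ge1$ it ranges over a fixed finite set, by Lemma 3. So it suffices to decompose a stretch of constant speed $s$.

Restart time at the beginning of the stretch, and subtract $st$ from $\xi(t)$. This gives a non-increasing orbit of $H=G-s$ in which every step of the stretch has a stationary coordinate. Let $m=\min\xi(0)$, and take $C,K$ as in Lemma 4. Throughout the stretch,
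$$\min\xi(t)\le m\qquad\text{and}\qquad\max\xi(t)\ge m-K.$$

Put $\Delta=(n+1)(2C+1)+1$, and clamp all coordinates to the band $[m-K-\Delta,\ m+\Delta]$. At most $n(K+2\Delta)$ steps change the clamped vector. Treat them as single steps, and consider a maximal run of other steps.

If the run starts with all coordinates in the band, the rest of the orbit is of the third kind.

Otherwise, one of the intervals $(m,m+\Delta)$ and $(m-K-\Delta,m-K)$ has coordinates on both sides. It contains an integer interval $[z-C,z+C]$ free of coordinates. Let $I$ and $J$ be the coordinates above and below it. This partition is the same throughout the run.

The atoms of $H$ on $I$ exceed $z$, and those on $J$ are below $z$. For $i\in I$ we have $H_i(\xi)>z$, so lowering the $J$-inputs to $-\infty$ does not change $H_i(\xi)$. The case $i\in J$ is symmetric. So the run is of the second kind. ∎

The theorem extends to $\overline{\mathbb Z}^n$, with infinite values encoded by flags. Replace $\pm\infty$ by $\pm N$ and take the limit as $N\to\infty$, which is first-order definable.

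## 5 Consistency-synthesis with one parametric clock

Let $x$ be the parametric clock and $Y$ the set of other clocks. In each automaton considered, $M\ge1$ bounds the absolute values of the constants. We reduce the game to one with two counters, a lower and an upper bound on $x$, and solve that game with Theorem 2.

### 5.1 Removing resets

In a *reset-free game*, $x$ is never reset, is compared only with parameters, and may start at any real value. Parameters may here take any value in $\mathbb Z$.

**Proposition 1.** *Suppose that Refuter's winning valuations are effectively Presburger-definable in reset-free games. Then the same holds in PIPTAs with one parametric clock.*

*Proof.* A *restart* is a pair $(l,Z)$ of a location and a non-empty zone over $Y$. We require that $Z$ has constants in $[-M,M]$ and implies $y_1\ge\dots\ge y_m$ for some enumeration of $Y$. There are finitely many restarts. In the game from $(l,Z)$, a word is feasible if it can be executed from some point of $Z$ with $x=0$.

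Just after a reset of $x$, the possible values of $Y$ form a zone $Z$. Its constants are integers because $v$ is integral, and its clocks are ordered by their last resets. Its $M$-extrapolation contains $Z$ and meets the same regions [Bou04], and it gives a restart. Since $x=0$ and $v$ is integral, the feasible continuations from a point depend only on its region over $Y$.

For a restart $\pi=(l,Z)$ and a set $U$ of restarts, build a reset-free game $\mathcal G(\pi,U)$ as follows.

- An initial path resets $y_1,\dots,y_m$ in this order. The edge resetting $y_j$ imposes on each $y_i$ with $i<j$ the bounds that $Z$ puts on $y_i-y_j$. A last edge imposes $x=0$ and the bounds of $Z$ on single clocks, and enters $l$.
- An outcome that resets $x$ and enters $l'$ now resets a fresh clock $z$ in place of $x$, and enters a new location. There Refuter picks $(l',Z')\in U$, and Implementer picks a region $r$ meeting $Z'$. A path to $\mathsf{bad}$ then tests membership in $r$.
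- Constants compared with $x$ become extra parameters, whose values we fix afterwards.

The test of $r$ needs no diagonal guards. Its first edge checks, at $z=0$, the interval of each clock. Then it treats the classes of clocks below $M$ with equal non-zero fractional part, in decreasing order. For each class, an edge requires its clocks to be at their next integer and those of later classes to be strictly below theirs.

Let $\Phi_v(U)$ be the set of $\pi$ such that Refuter wins $\mathcal G(\pi,U)$. This operator is monotone. We claim that its least fixed point is the set of restarts from which he wins.

Suppose he wins from all of $U$ and wins $\mathcal G(\pi,U)$. Whenever he picks $Z'$, the true zone meets every region that $Z'$ meets. So a refutation from $(l',Z')$ can be attached there, and he wins from $\pi$.

Conversely, suppose a refutation from $\pi$ has at most $k$ resets of $x$ on each branch. By picking the extrapolated zones and using induction on $k$, we get $\pi\in\Phi_v^{k+1}(\emptyset)$.

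The fixed point is reached within as many iterations as there are restarts. Membership of the initial restart is thus a Boolean combination of the winning conditions of the games $\mathcal G(\pi,U)$. ∎

From now on the game is reset-free. We also assume that every guard contains $x\le\Lambda$ for a parameter $\Lambda$. Since refutations are finite, such a parameter can be added and then quantified existentially.

### 5.2 A symbolic semantics

A word of length $n$ has positions $0,\dots,n$. Let $t_b$ be the value of $x$ at position $b$. The guards on $Y$ and the inequalities $t_{b-1}\le t_b$ are difference constraints, which we call *plain*. A word is *plausible* if its plain constraints are satisfiable.

Fix a plausible word. For $a<b$, let $\delta^\pm(a,b)$ be the least bound on $\pm(t_b-t_a)$ implied by the plain constraints of the prefix of length $b$.

A position $a\le b$ is *alive at $b$* if these constraints allow $t_b-t_a\le M$. In that case $a'$ is alive at $b'$ whenever $a\le a'\le b'\le b$.

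If $a$ is alive at $b-1$, put
$$d^+(a,b)=\begin{cases}\delta^+(a,b)&\text{if }\delta^+(a,b)\le M,\\ \infty&\text{otherwise,}\end{cases}\qquad d^-(a,b)=\max\bigl(\delta^-(a,b),(-M)^-\bigr).$$
Otherwise both are $\infty$. Note that $d^+\ge0$, that finite values of $d^-$ are $\le0$, and that
$$d^-(a,e)=(-M)^-\quad\text{if $e$ is the first position at which $a$ is not alive.}\tag{3}$$

Let $g^\pm(b)$ be the least bound that the comparisons of $x$ at position $b$ put on $\pm t_b$. Define $B^\pm(0)=\infty$ and
$$B^\pm(b)=\min\Bigl(g^\pm(b),\ \min_{a<b}\bigl(B^\pm(a)+d^\pm(a,b)\bigr)\Bigr).\tag{4}$$
Since $d^-(b-1,b)\le0$, the sequence $B^-$ is non-increasing.

**Lemma 5.** *A plausible word is feasible iff $B^+(b)+B^-(b)\ge0$ for all $b$.*

*Proof.* The constraints imply $\pm t_b\le B^\pm(b)$, so the condition is necessary.

For sufficiency, add a node $*$ with $t_*=0$ to the constraint graph. We show by induction on $b$ that, in the prefix of length $b$, simple paths from $*$ to $b$ weigh at least $B^+(b)$, and simple paths from $b$ to $*$ weigh at least $B^-(b)$.

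This is clear for a single arc. Otherwise let $a$ be the largest position below $b$ on the path. The part between $*$ and $a$ weighs at least $B^\pm(a)$ by induction. The other part is plain and weighs at least $\delta^\pm(a,b)$.

On a path to $b$, the last arc gives $t_b-t_{a'}\le M$ for some $a'\le a$. So $a$ is alive at $b$ and $d^+(a,b)=\delta^+(a,b)$. Now (4) applies.

On a path from $b$, the first arc $b\to a'$ weighs at least $(-M)^-$. The part from $a'$ to $a$ weighs at least $0$, because $t_a\ge t_{a'}$. So the part from $b$ to $a$ weighs at least $\max(\delta^-(a,b),(-M)^-)$. If $a$ is alive at $b-1$, then (4) applies. If not, (3) gives $B^-(b)\le B^-(e)\le B^-(a)+(-M)^-$, which also suffices.

By plausibility, a negative simple cycle must contain $*$. If $b$ is its largest position, it weighs at least $B^+(b)+B^-(b)\ge0$, a contradiction. ∎

The *type* of a position $a$ is the set of regions reachable at the end of the word, when guards on $x$ are ignored and an extra clock is reset at $a$. It determines whether $a$ is alive. Together with the next letter $b$, it determines plausibility, the next type of $a$, the type of $b$, and $d^\pm(a,b)$.

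The *control state* $q$ of a word consists of its last location and the set $\Sigma_q$ of types of its alive positions. For $\sigma\in\Sigma_q$, the *register* $R^\pm_\sigma$ is the least $B^\pm(a)$ over the alive positions of type $\sigma$. Put also $R^\pm_\gamma=\pm v(\gamma)$ for $\gamma\in\Gamma$.

By (4), reading a letter updates the registers by a min-plus linear map that depends only on $q$ and the letter. So the game can be played from any *configuration* $(q,R^+,R^-)$, with arbitrary bounds in the registers. Refuter must reach $\mathsf{bad}$ along a plausible word that passes the test of Lemma 5 at every letter.

His winning set is upward closed. It is also *open*: he still wins if infinite registers are replaced by large enough integers, because a refutation involves finitely many tests.

### 5.3 A finite summary

A *block* starting after position $e_0$ ends at the first position at which $e_0$ is not alive. A *window* from $q$ is a plausible continuation that stops after two blocks, or on reaching $\mathsf{bad}$ if this happens first. Windows form a regular language, but their length is unbounded.

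The *effect* of a window is a tuple $T=(q',A^+,A^-,E)$, where $q'$ is the final control state. With $i,j$ ranging over $\Sigma_q\cup\Gamma$, the new registers and the condition for passing all tests are
$$R'^\pm_{\sigma'}=\min_i\bigl(R^\pm_i+A^\pm_{i\sigma'}\bigr),\qquad R^+_i+R^-_j+E_{ij}\ge0\ \text{ for all }i,j.\tag{5}$$
We omit $A^\pm$ if the window ends in $\mathsf{bad}$.

The entries are obtained by unfolding (4). A *chain from $i$* is an increasing sequence of positions. If $i$ is a type, the chain starts at an alive position of that type and continues inside the window. If $i$ is a parameter, it starts at a position of the window whose guard bounds $\pm x$ by $\pm i$, with initial weight $0$ or $0^-$. Its steps are weighted by $d^\pm$.

Then $A^\pm_{i\sigma'}$ is the least weight of a chain from $i$ to a position that is alive at the end with type $\sigma'$. The entry $E_{ij}$ is the least total weight of a $+$chain from $i$ and a $-$chain from $j$ with the same endpoint in the window. None of this depends on $v$.

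**Lemma 6.** *All entries of an effect are at least $-7M$. If the window does not end in $\mathsf{bad}$, then for all $\sigma,\tau\in\Sigma_q$ and $\sigma',\tau'\in\Sigma_{q'}$,*
$$A^-_{\sigma\sigma'}\le-M\qquad\text{and}\qquad A^+_{\sigma\tau'}\le A^+_{\sigma\sigma'}+A^+_{\tau\tau'}.\tag{6}$$

*Proof.* Consider the steps of a $-$chain that end in a given, possibly unfinished, block $(e_0,e_1]$. The first and the last weigh at least $(-M)^-$ each. The others join positions of $(e_0,e_1-1]$. They weigh at least $-M$ in total, since $e_0$ is alive at $e_1-1$. As $+$chains weigh at least $0^-$, all entries are at least $(-6M)^-\ge-7M$.

Now let the two blocks be $(e_0,e_1]$ and $(e_1,e_2]$. Positions alive at $e_2$ lie in the second block.

From a position alive at $e_0$, take the step (3), which ends in the first block, and continue through consecutive positions. This proves the first inequality.

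For the second, assume the right-hand side is finite and take chains realizing its two terms. No finite step jumps over the first block, so the first chain visits some $a\in(e_0,e_1]$. The second chain has a step $f\to g$ with $f\le a<g$. Since $t_f\le t_a$, we have $d^+(a,g)\le d^+(f,g)$. Follow the first chain to $a$, step to $g$, and finish along the second chain. All omitted steps are non-negative. ∎

Let $\Omega_q$ be the set of all tuples of this format with entries at least $-7M$. Order it entrywise, tuples with different $q'$ being incomparable. It is a finite disjoint union of ordered spaces isomorphic to $(\mathbb N\cup\{\infty\})^k$, hence compact.

Say that $T\in\Omega_q$ *wins from* a configuration if the test in (5) holds and either $T$ ends in $\mathsf{bad}$ or Refuter wins from the new configuration.

**Proposition 2.** *For each control state $q$ not at $\mathsf{bad}$, one can compute finite sets $F_1,\dots,F_m\subseteq\Omega_q$ with the following properties. Their tuples not ending in $\mathsf{bad}$ satisfy (6). For every $v$, Refuter wins from a configuration with control state $q$ iff each $F_j$ contains a tuple that wins from it.*

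*Proof.* A *down-set* is a closed, downward closed subset of $\Omega_q$. It is *enforceable* if Implementer has a strategy from $q$ under which every completed window has its effect in it.

The tuples that do not win from a given configuration form a down-set, by monotonicity and openness. Implementer wins from the configuration iff this set is enforceable. So it suffices to find a list satisfying (6) such that:

- (A) the downward closure of each $F_j$ is enforceable;
- (B) every enforceable down-set includes some $F_j$.

*Existence.* A down-set is determined by its points with finite entries. Downward closed subsets of $\mathbb N^k$ are well-quasi-ordered by inclusion: there is no infinite descending chain by Dickson's lemma, and no infinite antichain by [Mac01]. So there are finitely many minimal enforceable down-sets $D_1,\dots,D_m$, and every enforceable down-set includes one of them.

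By compactness and Dickson's lemma, $D_j$ is the downward closure of its finite set $F_j$ of maximal elements. This gives (A) and (B).

Fix a strategy enforcing $D_j$, and let $O$ be the topological closure of the set of effects it allows. The downward closure of $O$ is an enforceable down-set inside $D_j$, so it equals $D_j$. Hence $F_j\subseteq O$. The inequalities (6) pass to limits, so they hold on $F_j$.

*Computation.* In the style of [VJ85], we enumerate the lists satisfying (6) and test (A) and (B).

Comparing an entry of the effect with a fixed bound is a regular property of the window. So (A) amounts to solving a finite game.

Write $T^N$ for $T$ with $\infty$ replaced by $N$. Down-sets are closed, so (B) fails iff there are tuples $T_j\in F_j$ and an integer $N$ such that Implementer can avoid all effects above any $T_j^N$. By determinacy, the last condition says:

> Every finite strategy tree of Refuter whose branches are windows has a branch whose effect is above none of the $T_j^N$.

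The number $N$ occurs only in conditions "this entry is below $N$", and only positively. Replace each by "this entry has witnessing chains of finite weight with at most $N$ steps of positive weight". Finite positive steps weigh between $1^-$ and $M$, and $-$chains weigh at least $-7M$. So this replacement does not affect the existence of $N$.

We obtain a formula of monadic second-order logic with positive occurrences of atoms $|X|\le N$. For such a formula, it is decidable whether some $N$ makes it true on all finite trees [CL10]. There are finitely many choices of the $T_j$, so (B) is decidable. ∎

### 5.4 A construction for consistency-synthesis

Let $K$ bound the absolute values of the integer parts of all finite entries in the sets of Proposition 2.

A *shape* $s$ consists of a control state $q$ not at $\mathsf{bad}$, and vectors $c^\pm$ and $c^\pm_\gamma$ (for $\gamma\in\Gamma$) indexed by $\Sigma_q$. Their entries are $\infty$ or have integer part in $[-2K,2K]$. We require $c^-$ to have an entry $\le0$. There are finitely many shapes.

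A shape and two integers $\ell,h$ describe the configuration
$$R^+=\min\bigl(h+c^+,\ \min_\gamma(v(\gamma)+c^+_\gamma)\bigr),\qquad R^-=\min\bigl(-\ell+c^-,\ \min_\gamma(-v(\gamma)+c^-_\gamma)\bigr).$$
Write $W_s(\ell,h)$ if Refuter wins from it. This property is preserved by decreasing $\ell$ or increasing $h$. It is false for $\ell>v(\Lambda)$, because the next letter has $B^+\le v(\Lambda)$ and $B^-\le-\ell$.

**Lemma 7.** *A tuple of Proposition 2 that does not end in $\mathsf{bad}$ maps the configuration $(s,\ell,h)$ to a configuration $(s',\ell',h')$ with $\ell'>\ell$.*

*Proof.* Take the rows $\gamma$ of $A^\pm$ as the new vectors $c^\pm_\gamma$. It remains to represent the vectors $V^\pm_{\sigma'}=\min_{\sigma\in\Sigma_q}(R^\pm_\sigma+A^\pm_{\sigma\sigma'})$.

By (6), the pairs $(\sigma,\sigma')$ with $A^\pm_{\sigma\sigma'}$ finite form a Cartesian product. So the integer parts of the finite entries of $V^\pm$ differ by at most $2K$.

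Let $h'$ and $-\ell'$ be the integer parts of the least entries of $V^+$ and $V^-$, with $h'=h$ if $V^+$ is everywhere infinite. The new vectors $c^\pm$ are $V^+-h'$ and $V^-+\ell'$. By (6), $V^-\le-\ell-M$, so $\ell'>\ell$. ∎

Proposition 2 now gives the equations
$$W_s(\ell,h)\iff\ell\le v(\Lambda)\ \wedge\ \bigwedge_j\bigvee_{T\in F_j}\bigl(\text{the test of }T\text{ holds}\ \wedge\ W_{s'}(\ell',h')\bigr),\tag{7}$$
where the last conjunct is omitted if $T$ ends in $\mathsf{bad}$. The tests and the maps $(s,\ell,h)\mapsto(s',\ell',h')$ are Presburger-definable, uniformly in $v$. By downward induction on $\ell$, the system (7) has a unique solution.

**Theorem 3.** *For a PIPTA with at most one parametric clock, the set of consistent integer valuations is effectively semilinear. In particular, consistency-emptiness and consistency-universality are decidable for this class.*

*Proof.* We first show that $W_s(\ell,h)$ is effectively Presburger-definable in $(v,\ell,h)$.

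*Cells.* An *anchor* is a number $v(\gamma)+c$ with $|c|\le K'$, where $K'$ is a computable constant exceeding all offsets that occur below. The anchors cut $\mathbb Z$ into *cells*: the single anchors, and the maximal intervals containing no anchor. We count $\pm\infty$ as two further cells.

Each entry of $V^+$ is a minimum of terms $h+c$ and $v(\gamma)+c$, and similarly for $V^-$. Fix the order of the anchors, including equalities, and the cells of $\ell$ and $h$. Then, for each $s$ and $T$:

- the shape $s'$ is fixed;
- $\ell'$ is a fixed anchor or $\ell+c$, for a fixed $c\ge1$;
- $h'$ is a fixed anchor or $h+c'$, for a fixed $c'$;
- the test is false or is a conjunction of inequalities $h\ge\ell+c$.

*Thresholds.* Let $\theta_s(\ell)=\inf\{h:W_s(\ell,h)\}\in\overline{\mathbb Z}$. It is non-decreasing in $\ell$.

Cut $(-\infty,v(\Lambda)]$ into intervals on which the cell of $\ell$ and the cells of all $\theta_s(\ell+c)$, for $0\le c\le K'$, are constant. By monotonicity, the number of intervals has a computable bound independent of $v$.

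Fix such an interval. On it, $\theta_s(\ell)$ is either an infinite constant or lies in a fixed cell $J\subseteq\mathbb Z$. In the second case, consider (7) for $h\in J$.

An atom $W_{s'}(\ell',h')$ in which $h'$ is an anchor has a constant truth value on the interval. An atom with $h'=h+c'$ says that $h\ge\theta_{s'}(\ell')-c'$. So the right-hand side of (7) is a positive combination of lower bounds on $h$. It is equivalent to $h\ge e$, where $e$ is a min-max expression in
$$\ell,\qquad\theta_{s'}(\ell+c)\ \ (1\le c\le K'),\qquad\theta_{s'}(\text{anchor}),\qquad\pm\infty.$$
Therefore $\theta_s(\ell)=\max(\inf J,e)$. Here $\inf J$ is an anchor, an anchor plus one, or $-\infty$.

Let $\Theta(\ell)$ be the vector listing $\ell$, the values $\theta_s(\ell+c)$ for $0\le c<K'$, the anchors, the values of the $\theta_s$ at the anchors, and $\pm\infty$. We have shown that, on each interval,
$$\Theta(\ell)=F(\Theta(\ell+1))$$
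for a single min-max function $F$, taken from a computable finite list.

*The formula.* Quantify existentially over the endpoints of the intervals, the function used on each, and the values of the $\theta_s$ at the anchors. Start from $\theta_s(\ell)=+\infty$ for $\ell>v(\Lambda)$. By Theorem 2, these data define candidate functions $\theta_s$ in Presburger arithmetic.

Require that the predicates $h\ge\theta_s(\ell)$ satisfy (7) for all $\ell$ and $h$. The true thresholds pass this test, and by uniqueness no other functions do. So $W_s$ is effectively definable.

*Conclusion.* The initial configuration has one alive position, and both its registers are $\infty$. Let $s_0$ be the shape with the initial control state, $c^\pm=0$ and $c^\pm_\gamma=\infty$. By monotonicity and openness, Refuter wins iff $\exists\ell\,\exists h\ W_{s_0}(\ell,h)$. Quantify $\Lambda$, apply Proposition 1 and Lemma 1, and take the complement. ∎

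## 6 Conclusion

Over integer parameters, consistency-synthesis can be solved exactly with one parametric clock. With two, even emptiness and universality are undecidable, and one parameter suffices.

**Discussion.** Both results come from the fact that the two ends of a zone can advance at different speeds. With one parametric clock, this produces linear constraints such as $\gamma_2>2\gamma_1$, and each reset of that clock erases all but finitely much information. With two, the interval can be saved and used again, so the difference in speeds yields repeated multiplication.

**Future works.** Our algorithm uses two unbounded searches, in Theorem 2 and Proposition 2, and we prove no complexity bound for it. Theorem 3 does not address the consistent reachability problem of [ADF20]. Finally, Theorem 1 uses a third, non-parametric clock. We leave open the case of two clocks in total and one integer parameter.
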